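\documentclass[conference,letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{Throughput of Network Codes with Small Chunks over Long Line Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constant factors, the throughput that small chunks can guarantee over a line of $l$ lossy links. The schedule is arbitrary, fixed in advance and unknown, there is no feedback, and headers are not charged. We consider all scalar linear codes in which a relay transmits combinations of the single-chunk packets that it can compute. For every fixed $\delta>0$ and disjoint chunks of any size $1\le\alpha\le l^{1-\delta}$, the best guaranteed fraction of the min-cut capacity is $\Theta(1/\log\log l)$, whereas standard chunked codes guarantee only $O(\alpha/l)$. The optimal order is attained at $\alpha=1$ by a binary rateless code. Each node, including the sink, spends an expected $O(\log^2 l)$ XORs per packet sent or received. Contiguous overlaps, with a constant-rate precode, do not improve the order. Neither do arbitrary overlaps, if chunk size times redundancy is at most $l^{1/\log\log l}$.
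\end{abstract}

\section{Introduction}
When a file crosses many lossy links, the pattern of losses and delays, called the schedule, may follow no useful model. One then wants a code that performs well on every schedule, measured against the min-cut capacity of that schedule. Dense random linear codes meet this goal, but their work per packet grows with the file \cite{PFS,MHL}.

Chunked codes (CC) \cite{MHL} and overlapped chunked codes (OCC) \cite{HB10,SZK} reduce the work by mixing only inside chunks of $\alpha$ packets. The number $\alpha$ is also called the aperture. Heidarzadeh and Banihashemi \cite{HB11,HBJ} studied apertures that do not grow with the file. Over $l$ links, their bounds give overhead $\lambda$ and packet error rate $\epsilon$ with $\alpha$ of order $(l/\lambda)^3\ln(l/\lambda\epsilon)$. Assuming a conjecture on banded matrices, they also obtained lower error rates from overlaps.

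These chunks are small compared with the file, but large compared with the network. We ask what can be guaranteed when $\alpha$ is much smaller than $l$, and whether the size and overlap of the chunks then matter.

We give the relays more freedom than CC and OCC do. A relay may eliminate among everything it has received, extract all packets that involve a single chunk, and transmit any linear combination of those, even across chunks. We call such codes \emph{resolving}. They include CC, OCC, batched sparse codes \cite{YY}, expander chunked codes \cite{EC}, and linear schemes in which relays re-encode the source packets decoded so far.\footnote{Dependence on the length of a line was studied for memoryless links in \cite{NFT,YWDZ}. There, with known channel laws, batches of logarithmic size sustain a constant rate. Relaying of fountain codes under random losses appears in \cite{PFS,GS}, and partial recovery over one link in \cite{San}. These analyses do not cover arbitrary schedules.}

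The contributions of this paper are the following.
\begin{itemize}
\item We construct a binary resolving code with $\alpha=1$ that delivers an $\Omega(1/\log\log l)$ fraction of the capacity of every schedule, for long messages. The expected cost at every node is $O(\log^2 l)$ packet operations per packet sent or received (Theorem~\ref{thm:code}). CC and OCC of the same cost guarantee only an $O(\log^2 l/l)$ fraction.

\item We prove that no resolving code with disjoint chunks of size at most $l^{1-\delta}$ does better, apart from a factor depending on $\delta$. This holds over every field and with unlimited computation (Theorem~\ref{thm:disjoint}).

\item We extend this bound to relays that decode overlapping chunks jointly. For contiguous overlaps and a constant-rate precode, it holds in the same range of $\alpha$. For arbitrary overlaps, it holds when $\alpha$ times the redundancy is at most $l^{1/\log\log l}$ (Theorems~\ref{thm:band} and~\ref{thm:overlap}).

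\item We conclude that there is a threshold at $\alpha=l^{1+o(1)}$. All sizes from $1$ to $l^{1-\delta}$ give the same order of throughput, while size $l^{1+\delta}$ gives almost the full capacity (Theorem~\ref{thm:main}).
\end{itemize}

No rank conjecture is used. The upper bounds concern resolving codes only. We do not prove them for all codes of low complexity.

\section{Model and Problem Statement}
The nodes $v_0,\dots,v_l$ form a line, with source $v_0$ and sink $v_l$. Link $i$ goes from $v_{i-1}$ to $v_i$. A \emph{schedule} specifies finitely many transmission times on each link. For each transmission it specifies either an erasure or a delivery time, so packets may be reordered. The events at a node occur at distinct times. The schedule is independent of the random choices of the code, and there is no feedback.

A \emph{path} is a sequence of delivered packets on links $1,2,\dots$, each sent after the previous one arrives. The \emph{capacity} is the largest number of packet-disjoint paths to the sink.

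The source holds $k$ message packets and may precode them. Each transmitted packet is a linear combination of the precoded packets over a finite field $\F$. We identify it with its global encoding vector in a space $E$, treating the precoded packets as independent. The message can be determined only if the vectors at the sink have rank at least $k$. The message error rate (MER) is the probability that it is not determined. As in \cite{HBJ}, packets are long, so headers and operations on headers are not charged.

\emph{Chunks} are subspaces $E_1,\dots,E_q$ of dimension at most $\alpha$ that span $E$. They are \emph{disjoint} if their sum is direct. For a subspace $V$, put
\[
V^\circ=\sum_{\omega=1}^q (V\cap E_\omega),
\]
and call $V$ \emph{closed} if $V=V^\circ$. A code is \emph{resolving} if an interior node whose received packets span $V$ transmits only vectors of $V^\circ$. The choice of vector may depend on shared or private randomness, the node's transmission times, and the whole schedule upstream of it.

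If relays never mix different chunks, the chunks may be regarded as disjoint, with all overlaps moved into the precode. This is how the codes of \cite{HB10,SZK,YY,EC} fit the disjoint case.

A family of codes \emph{guarantees the fraction $\rho$} if, for all large $k$, its MER is at most $1/2$ on every schedule of capacity at least $k/\rho$. Let $\rho^*(l,\alpha)$ be the supremum of the fractions guaranteed by resolving codes with disjoint chunks of size at most $\alpha$. Our problem is to find the order of $\rho^*(l,\alpha)$ as $l$ grows. Throughout, $\log$ has base two.

\section{Peeling Codes with Unit Apertures}
Suppose that the source holds $K$ precoded binary packets. Fix $0<\eta<1$, and let $\Lambda$ be the least power of two with $\Lambda\ge2+\ln(7l/\eta)$. Put
\[
\nu=2\log\Lambda+1,\qquad A=\lfloor \eta K/(3l)\rfloor,
\]
and assume that $K$ is large enough that $A\ge2\Lambda$. Then $\Lambda\ge2+\ln(1+K/A)$.

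Every node lists the precoded packets that it has recovered, in order of recovery. The length $u$ of the list is its \emph{level}. The source has level $K$. At each transmission time a node does the following, with fresh randomness.
\begin{enumerate}
\item It draws $\theta$ uniformly from the $\nu$ powers of two in $[1/\Lambda,\Lambda]$.
\item It selects each position $x\le u$ of its list independently with probability $\theta/(A+u-x)$.
\item It sends the XOR of the selected packets, with their labels in the header.
\end{enumerate}

Nodes decode by peeling \cite{Luby}: whenever a stored packet contains exactly one unrecovered packet, that packet is recovered and appended to the list. This is a resolving code with $\alpha=1$.

Trying geometrically spaced densities to isolate one unknown is a standard device \cite{VV}. The weighting by age is what makes $O(\log\log l)$ densities enough. It gives
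\begin{equation}\label{eq:weight}
\sum_{x\le u}\frac1{A+u-x}\le 1+\ln(1+K/A)\le\Lambda .
\end{equation}
The level of a packet is the level of its sender at the time of sending.

\begin{lemma}\label{lem:link}
Fix the sender's list and the levels of a set of delivered packets. Let $N(s)$ of them have level greater than $s$, and put
\[
\mu=\min_{s\in\{0,\dots,K\}}\Big(s+\frac{N(s)}{32\nu}\Big).
\]
With probability at least $1-(K+2)2^{-A}$, peeling on this set recovers at least $\mu-3A+1$ packets.
\end{lemma}

\begin{IEEEproof}
Sort the packets by level, $u_1\le u_2\le\cdots$. Consider a weaker decoder that examines each packet once, in this order, and uses it only if it then contains exactly one unrecovered position. Peeling recovers everything that this decoder does.

Let $w_j(x)=1/(A+u_j-x)$. Let $\sigma_j$ be the sum of $w_j(x)$ over the positions $x\le u_j$ that are unrecovered before step $j$. All selection probabilities are at most $1/2$, and $1-t\ge4^{-t}$ on $[0,1/2]$. Hence, given a value of $\theta$ with $\theta\sigma_j\le1$, step $j$ recovers each such $x$ with probability at least $\theta w_j(x)/4$. These events are disjoint for different $x$.

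Call step $j$ \emph{busy} if $\sigma_j>1/\Lambda$, and \emph{quiet} otherwise.

\emph{Busy steps.} By \eqref{eq:weight}, some allowed $\theta$ has $1/2<\theta\sigma_j\le1$. A busy step therefore recovers a position with conditional probability at least $1/(8\nu)$. Starting at a stopping time, let $b$ count the busy steps and $r$ their successes. Then $2^{b/(16\nu)-r}$ is a supermartingale, so it ever reaches $2^A$ with probability at most $2^{-A}$.

Apply this at the beginning and after each of the at most $K$ busy successes. Any interval of steps extends backwards to one of these starting points without gaining a busy success. Thus, except with probability $(K+1)2^{-A}$, every interval with $b$ busy steps recovers at least $b/(16\nu)-A$ positions.

\emph{Quiet steps.} Using $\theta=\Lambda$, a quiet step recovers each unrecovered $x\le u_j$ with conditional probability at least $\Lambda w_j(x)/(4\nu)$. Call the running sum of this quantity, over quiet steps with $u_j\ge x$, the \emph{exposure} of $x$. Freeze it once it reaches or exceeds $\Lambda$. Call $x$ \emph{stale} if this happens and $x$ is still unrecovered at the end of that step.

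For a fixed set $X$ of $A$ positions, consider the exponential of their total exposure. Replace it by zero once a member of $X$ is recovered at a step that begins with its exposure unfrozen. By disjointness and $1-t\le e^{-t}$, this process is a supermartingale. So all members of $X$ are stale with probability at most $e^{-\Lambda A}$. The probability of $A$ or more stale positions is at most $\binom KA e^{-\Lambda A}\le e^{-A}$.

\emph{Counting.} Assume that neither exceptional event occurs. Split $N(s)=N_b(s)+N_q(s)$ into busy and quiet steps, and let $s$ minimize $s+N_q(s)/(8\nu)$.

Let $1\le x\le s-A+1$. Comparing $s$ with $x-1$ shows that at least $8\nu(s-x+1)$ quiet steps have level in $[x,s]$. Each has $w_j(x)\ge1/(2(s-x+1))$, so these steps bring the exposure of $x$ to $\Lambda$. Hence the steps of level at most $s$ recover at least $s-2A+2$ positions.

The later steps recover at least $N_b(s)/(16\nu)-A$ further positions. They also recover at least $N_q(s)/(16\nu)-A$. To see this, suppose that $N_q(s)>0$, and let $u$ be the level of the last quiet step. Minimality gives $u-s\ge N_q(s)/(8\nu)$. Since that step is quiet, at most $(A+u-s)/\Lambda\le(A+u-s)/2$ positions in $(s,u]$ are unrecovered. The lemma follows because $\max\{N_b(s),N_q(s)\}\ge N(s)/2$.
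\end{IEEEproof}

The factor $32\nu$ divides only the new deliveries, and not the sender's level $s$. It is therefore paid once for the whole line.

\begin{theorem}\label{thm:code}
Under any schedule of capacity $n$, the sink recovers at least
\[
\min\{K,\,n/(32\nu)\}-\eta K
\]
precoded packets, with probability at least $1-lK(K+2)2^{-A}$. Every node performs, in expectation, at most $2\Lambda^2/\nu$ XORs per packet that it sends or receives.
\end{theorem}

\begin{IEEEproof}
Let $r_i(t)$ be the level of $v_i$ at time $t$. Let $c_i(t)$ be the largest number of disjoint paths that reach $v_i$ by time $t$. Let $\mu_i(t)$ be the quantity in Lemma~\ref{lem:link} for the packets received by $v_i$ by then.

Condition on the randomness of $v_0,\dots,v_{i-2}$, which fixes the list and the levels of $v_{i-1}$. For each integer $1\le r\le K$, apply the lemma at the first time, if any, at which $\mu_i(t)\ge r$. A union bound shows that, with the stated probability, $r_i(t)\ge\mu_i(t)-3A$ for all $i$ and $t$. On this event we prove by induction that
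\begin{equation}\label{eq:induct}
r_i(t)\ge\min\{K,\,c_i(t)/(32\nu)\}-3Ai .
\end{equation}

Let $s$ attain the minimum defining $\mu_i(t)$. The case $s=K$ is immediate. So is the case in which no received packet has level at most $s$, since then $c_i(t)\le N(s)$. These two cases cover $i=1$.

Otherwise, let $t'$ be the latest sending time of a received packet of level at most $s$. Then $s\ge r_{i-1}(t')$ and $c_i(t)\le c_{i-1}(t')+N(s)$. The induction hypothesis gives \eqref{eq:induct}. Finally, $3Al\le\eta K$.

By \eqref{eq:weight}, the expected number of terms in a packet is at most $\Lambda\,\Ex\theta\le2\Lambda^2/\nu$. Encoding and peeling each use at most one XOR per term.
\end{IEEEproof}

Take a binary linear precode of constant rate and relative distance greater than a constant $\eta$. Theorem~\ref{thm:code} then guarantees a fraction $\Omega(1/\log\log l)$, with MER $2^{-\Omega(k/l)}$ as $k\to\infty$. Spielman's codes \cite{Spi} have constant rate, are encodable in linear time, and correct a constant fraction of errors in linear time. With these codes and a small enough $\eta$, the precode adds constant work per message bit.

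\section{Disjoint Chunks with Small Apertures}\label{sec:disjoint}
We now fix a resolving code and build a bad schedule for it, one link at a time. The construction and Lemmas~\ref{lem:split}--\ref{lem:free} apply to any family of chunks.

Let $n\ge l$ be a power of two. In the part of the line built so far, each link delivers $n$ packets without delay. Its $j$th delivered packet is sent after the $j$th arrival on the preceding link. Let $V(b)$ be the span of the first $b$ packets at the last node built.

We maintain a deterministic set of \emph{checkpoints} $b\in\{0,\dots,n\}$, together with random closed subspaces $S(b)$, increasing in $b$, such that
\begin{equation}\label{eq:inv}
V(b)^\circ\subseteq S(b).
\end{equation}
After link $1$ the checkpoints are $0$ and $n$, with $S(0)=0$ and $S(n)=E$. Checkpoints may be discarded at any time.

The last node is given $2n$ transmission times immediately after each arrival. For a checkpoint $t>0$, take the first $n$ packets that it sends after arrival $t$, and list them in uniformly random order as $y_1,\dots,y_n$. We call these the \emph{samples at $t$}, and write $Y_m$ for the span of the first $m$. The samples lie in $S(t)$. They are exchangeable given the code's randomness and all earlier links.

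For checkpoints $b,t$ and $0<m<t-b$, the \emph{tap} $(b,m,t)$ adds one link, as follows.
\begin{itemize}
\item After each arrival $j\notin(b,t]$, one packet is delivered.
\item After arrival $t$, the packets $y_1,\dots,y_m$ are delivered, followed by $t-b-m$ of the last $n$ packets.
\item All other packets are erased.
\end{itemize}
We delete the checkpoints strictly between $b$ and $t$, and create the checkpoint $b+m$ with
\[
S(b+m)=(S(b)+Y_m)^\circ .
\]
This space lies between $S(b)$ and $S(t)$, and its dimension exceeds that of $S(b)$ by at most $m$. The other spaces are unchanged, and \eqref{eq:inv} holds at the new node.

The samples do not depend on $b$ or $m$, because the sender does not see the erasures. We will always choose taps from expected values. The sequence of taps is therefore deterministic, and the schedule is independent of the code's randomness.

Suppose that at most $l-2$ taps produce a checkpoint $c$. Let each remaining link deliver one packet after each of the first $c$ arrivals. The capacity is then $c$, and all packets at the sink lie in $S(c)$. By averaging over the random orders, some fixed schedule of capacity $c$ has
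\begin{equation}\label{eq:close}
\Ex[\text{rank at the sink}]\le\Ex\dim S(c).
\end{equation}

The first lemma shows that one stream of samples cannot be decoded efficiently by receivers with many different backlogs. We write $e_x$ for a unit vector, and $\F^D$ for the span of the $e_x$ with $x\in D$.

\begin{lemma}\label{lem:split}
Let $h=2^p$ with $p\ge1$. Let $m_1>\dots>m_h$ be positive integers, each divisible by the next. Let $D_1\subseteq\dots\subseteq D_{h+1}$ be random finite sets with $|D_{h+1}\setminus D_{j+1}|\le m_j/p$ for $1\le j<h$. Let $y_1,\dots,y_{m_1}\in\F^{D_{h+1}}$ be exchangeable given these sets. Put
\[
X_{ij}=\{x\notin D_i:\ e_x\in\F^{D_i}+Y_{m_j}\}.
\]
Then $\Ex|X_{ij}|\le3m_j/p$ for some $1\le i<j\le h$.
\end{lemma}

\begin{IEEEproof}
For $i\le j$, form the matrix with rows $y_1,\dots,y_{m_j}$ and columns $D_{h+1}\setminus D_i$. Let $r$ be its rank, and put $f(i,j)=\Ex r/m_j\in[0,1]$.

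For $i\le s<j$, split the columns into the old ones, which lie in $D_{s+1}$, and the new ones. Let the two submatrices have ranks $r_o$ and $r_n$. Deleting either group lowers the rank by at least the number of members of $X_{ij}$ in that group. Thus $r_o+r_n\le2r-|X_{ij}|$.

We have $\Ex r_n=m_jf(s+1,j)$. There are at most $m_s/p$ new columns. Splitting $m_s$ rows into groups of $m_j$ therefore gives $f(i,s)\le\Ex r_o/m_j+1/p$. Hence
\[
f(i,s)+f(s+1,j)\le2f(i,j)-\frac{\Ex|X_{ij}|}{m_j}+\frac1p .
\]
If the conclusion failed, every interval $[i,j]$ of even size would have a half on which $f$ is smaller by more than $1/p$. Halving $[1,h]$ a total of $p$ times would then make $f$ negative.
\end{IEEEproof}

The lemma supplies one inefficient tap, but the code decides which one. We accumulate these taps with a counter that has $h$ digits.\footnote{Grouping the past into geometrically growing epochs recalls the chronogram method of \cite{FS}.} From now on $l$ is large, and
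\begin{gather*}
p=\lfloor\tfrac13\log\log l\rfloor,\quad h=2^p,\quad T=hp,\quad R=8pT,\\
M=(h+1)(2R^h)^{h+1}.
\end{gather*}
Since $\log M=O(h^2p)$, we have $M=l^{o(1)}$. A \emph{window} $(a,z)$ is a pair of consecutive checkpoints, and its length is $W=z-a$.

\begin{lemma}\label{lem:sweep}
Let $(a,z)$ be a window of length $W\ge M$. Let $\phi$ be a linear map from $S(z)$ to a coordinate space, determined by the random choices made so far. Suppose that $\phi(S(a))=0$, and that $\phi$ sends each $S(z)\cap E_\omega$ into a single coordinate axis or to zero. Then at most $M$ taps inside the window produce a checkpoint $c\in[a+W/2,z)$ with
\[
\Ex\dim\phi(S(c))\le4(c-a)/p .
\]
\end{lemma}

\begin{IEEEproof}
Every $S(c)$ in the window is closed, so $\phi(S(c))=\F^{D(c)}$ for some set $D(c)$. Put $m_j=R^{h-j}\lfloor W/R^h\rfloor$ for $1\le j\le h$.

We keep checkpoints $a=c_0\le c_1<c_2<\cdots$. Segment $j$ runs from $c_j$ to $c_{j+1}$, and has length $n_j$ and \emph{excess}
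\[
x_j=\Ex|D(c_{j+1})\setminus D(c_j)|-3n_j/p .
\]
Initially only segment $0$ exists, with $n_0=0$. Between rounds we maintain $x_0\le hn_0/T$ and, for each existing segment $j\ge1$,
\begin{equation}\label{eq:counter}
m_j\le n_j<Tm_j,\qquad x_j\le m_j+(h-j)n_j/T .
\end{equation}
All segments are built by taps, so $|D(c_{j+1})\setminus D(c_j)|\le n_j$ always holds. While $n_0<W/2$, perform the following round.

\emph{Fill.} Create each missing segment $j\le h$, in increasing order, by the tap $(c_j,m_j,z)$. Its excess is at most $m_j$. There is room for these taps, since $\sum_{j\ge1}n_j<2Tm_1\le W/4$.

\emph{Tap.} We now have
\[
|D(c_{h+1})\setminus D(c_{j+1})|\le2Tm_{j+1}\le m_j/p
\]
for $1\le j<h$. Apply Lemma~\ref{lem:split} to the sets $D(c_j)$ and to the images under $\phi$ of the samples at $c_{h+1}$. For the resulting pair $i<j$, perform the tap $(c_i,m_j,c_{h+1})$. This is allowed because $m_j<m_i\le n_i$.

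The new members of $D(c_i+m_j)$ belong to $X_{ij}$. Replace $c_i$ by $c_i+m_j$, and discard segments $i,\dots,h$. Segment $i-1$ has become longer, and its excess has not increased.

\emph{Carry.} While the last segment has index $j\ge1$ and length $n_j\ge Tm_j$, merge it into its predecessor. Its excess is at most $(h-j+1)n_j/T$, so the predecessor's excess bound is preserved. This restores \eqref{eq:counter}.

Record $(n_0,\dots,n_h)$ after each fill. This vector increases strictly in lexicographic order. Its entries are multiples of $m_h$ in $[0,W)$, so there are at most $(2R^h)^{h+1}$ rounds. Each round uses at most $h+1$ taps. At the end take $c=c_1$, and use $h/T=1/p$.
\end{IEEEproof}

Lemma~\ref{lem:sweep} handles chunks that contribute one dimension to a window. Larger contributions must first be thinned out by sampling.

Let $B$ be a subspace fixed before the samples are ordered, and let $m\le m'$. Call an index $s\le m'$ \emph{free} if $y_s$ is not in the span of $B$ and the other samples among the first $m'$. Every $v\in B+Y_{m'}$ has uniquely determined coefficients on the free samples. Denote this coefficient vector by $\pi(v)$, and put
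\[
C_\omega=\pi\big((B+Y_{m'})\cap E_\omega\big),\quad Z=(B+Y_m)\cap\ker\pi .
\]
The free packets and the codes $C_\omega$ depend only on the unordered set of the first $m'$ packets. Given that set, the first $m$ packets form a uniformly random subset. We call these packets \emph{kept}. Any $t$ specified packets are all kept with probability at most $\kappa^t$, where $\kappa=m/m'$.

\begin{lemma}\label{lem:free}
Let $n\ge m_0>\dots>m_d\ge1$ be powers of two. For some $1\le i\le d$, the choice $m=m_i$, $m'=m_{i-1}/2$ gives $\Ex\dim(Z/B)\le2m/d$.
\end{lemma}

\begin{IEEEproof}
Let $r(j)=\Ex\dim((B+Y_j)/B)$ and $f(j)=r(j)/j$. Exchangeability and submodularity of rank make $r$ concave. So $f$ is nonincreasing, with values in $[0,1]$. Choose $i$ with $f(m)-f(2m')\le1/d$.

A given index is free with probability
\[
r(m')-r(m'-1)\ge\frac{r(2m')-r(m')}{m'}\ge2f(2m')-f(m).
\]
The dimension of $(B+Y_m)/B$ is $\dim(Z/B)$ plus the number of kept free packets. Therefore $\Ex\dim(Z/B)\le2m(f(m)-f(2m'))$.
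\end{IEEEproof}

For the rest of this section the chunks are disjoint, and $\alpha\le l^{1-\delta}$ for a fixed $\delta\in(0,1)$. Put
\begin{gather*}
\varepsilon=1/\lceil7/\delta\rceil,\qquad J=\lfloor(1-3\varepsilon)\log l\rfloor,\\
d=\Big\lfloor\frac{\log J}{2\log(1/\varepsilon)}\Big\rfloor,\qquad
\Delta_i=(d+4)\varepsilon^{-i}\quad(0\le i\le d).
\end{gather*}
For large $l$ we have $d\ge1$, $\Delta_d\le(d+4)\sqrt J\le\varepsilon J$, and $\log\alpha\le(1-3\varepsilon)J$.

For checkpoints $a\le c$, write
\[
g_\omega(a,c)=\dim(S(c)\cap E_\omega)-\dim(S(a)\cap E_\omega).
\]
We will thin repeatedly, and cannot afford to lose a fraction $1/d$ at every stage. The following weight spreads this loss over the stages. Put $\psi(g,x)=1$ for $g\le1$. For $g\ge2$, let $\psi(g,x)$ be
\[
\frac{(1-2\varepsilon)x-\log g}{\varepsilon J}
\]
truncated to $[0,1]$. Also put
\[
\gamma(x)=\frac4p+\frac{10(x+\Delta_d)}{\varepsilon Jd},\qquad
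L(x)=2M\,2^{(1+\varepsilon)(x+\Delta_d)} .
\]

\begin{lemma}\label{lem:rec}
Let $(a,z)$ be a window of length $W=n2^{x-J}$, where $-\Delta_d<x\le J$ is an integer. Put $g_\omega=g_\omega(a,z)$. At most $L(x)-1$ taps inside the window produce a checkpoint $c\in[a+W/2,z)$ with
\[
\Ex\sum_\omega\psi(g_\omega,x)\,g_\omega(a,c)\le\gamma(x)(c-a).
\]
\end{lemma}

\begin{IEEEproof}
We use induction on $x$. First let $x\le0$. Then $\psi(g,x)=0$ for $g\ge2$, and $W\ge l\,2^{-(1+\varepsilon)J}\ge l^{2\varepsilon}\ge M$. Apply Lemma~\ref{lem:sweep} to the natural map
\[
\phi:S(z)\to\bigoplus_{\omega:\,g_\omega=1}(S(z)\cap E_\omega)/(S(a)\cap E_\omega).
\]
The weighted sum equals $\dim\phi(S(c))$, which settles this case.

Now let $x>0$. We advance a checkpoint $b$, starting from $a$, until $b\ge a+W/2$. At each step apply Lemma~\ref{lem:free} to $B=S(b)$ and the samples at $z$, with $m_i=W2^{-\Delta_i}$. Let $\Delta=\Delta_i$ for the index obtained, and perform the tap $(b,m,z)$.

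Put $g'_\omega=g_\omega(b,b+m)\le g_\omega$ and $\xi=2^{-(1-2\varepsilon)\Delta}$. Call $\omega$ \emph{crowded} if $g'_\omega\ge2$ and $g'_\omega>\xi g_\omega$. We claim that
\begin{equation}\label{eq:crowded}
\Ex\sum_{\omega\text{ crowded}}g'_\omega\le5m/d .
\end{equation}

Before revealing which packets are kept, choose an information set $I_\omega$ for each code $C_\omega$. Then $|I_\omega|\le g_\omega$, and disjointness of the chunks gives $\sum_\omega|I_\omega|\le m'$. Let $s_\omega$ be the number of kept members of $I_\omega$, and put
\[
z_\omega=\dim(Z\cap E_\omega)-\dim(B\cap E_\omega).
\]
The image of $(B+Y_m)\cap E_\omega$ under $\pi$ is a subcode of $C_\omega$ supported on kept packets. Its dimension is therefore at most $s_\omega$, and $g'_\omega\le s_\omega+z_\omega$.

By disjointness, $\sum_\omega z_\omega\le\dim(Z/B)$. So the chunks with $z_\omega\ge s_\omega$ contribute at most $4m/d$ to \eqref{eq:crowded}.

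Any other crowded chunk has $s_\omega>g'_\omega/2\ge1$. Hence $s_\omega-1\ge s_\omega/2>\xi g_\omega/4$, and
\[
g'_\omega\le\frac{8s_\omega(s_\omega-1)}{\xi g_\omega}.
\]
The conditional mean of $s_\omega(s_\omega-1)$ is at most $\kappa^2|I_\omega|g_\omega$. These chunks thus contribute at most $8\kappa^2m'/\xi=8m\kappa/\xi$. Since $\kappa/\xi=2^{1-\varepsilon\Delta}\le2^{-d-3}$, this is at most $m/d$. This proves \eqref{eq:crowded}.

Apply the induction hypothesis to the window $(b,b+m)$, whose parameter is $x-\Delta$. It yields a checkpoint $b'$ with $m/2\le b'-b<m$. By the definition of $\psi$, the difference
\[
\psi(g_\omega,x)-\psi(g'_\omega,x-\Delta)
\]
is at most $\Delta/(\varepsilon J)$ for crowded chunks, and at most zero for the others. Also $g_\omega(b,b')\le g'_\omega$. Consequently
\begin{align*}
\Ex\sum_\omega\psi(g_\omega,x)\,g_\omega(b,b')
&\le\gamma(x-\Delta)(b'-b)+\frac{5m\Delta}{\varepsilon Jd}\\
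&\le\gamma(x)(b'-b).
\end{align*}
Replace $b$ by $b'$, discard the checkpoints between $b'$ and $z$, and continue. Summing over the steps gives the required inequality.

A step uses at most $L(x-\Delta)=L(x)2^{-\varepsilon\Delta}m/W$ taps, including its first tap. Each step advances by at least $m/2$, so the values of $m$ sum to at most $2W$. As $2^{-\varepsilon\Delta}\le1/16$, the total is at most $L(x)/8\le L(x)-1$.
\end{IEEEproof}

\begin{theorem}\label{thm:disjoint}
For every $\delta\in(0,1)$ there is a constant $C_\delta$ such that the following holds for all sufficiently large $l$. Take any resolving code with disjoint chunks of size at most $l^{1-\delta}$, and any power of two $n\ge l$. Under some schedule of capacity at least $n/2$, with no delays or reordering, the expected rank at the sink is at most $C_\delta\,n/\log\log l$.
\end{theorem}

\begin{IEEEproof}
Apply Lemma~\ref{lem:rec} to the window $(0,n)$, with $x=J$. All weights equal $1$, because $\log\alpha\le(1-3\varepsilon)J$. The number of taps is less than
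\[
2M\,2^{(1+\varepsilon)^2J}\le2Ml^{1-\varepsilon}\le l-2 .
\]
Finally, $\gamma(J)\le4/p+20/(\varepsilon d)\le C_\delta/\log\log l$. Now use \eqref{eq:close}.
\end{IEEEproof}

\section{Overlapping Chunks with Small Apertures}
When relays decode overlapping chunks jointly, a packet resolved in one chunk can release packets in others. For the contiguous overlaps of \cite{HB11}, deleting a few coordinates stops this propagation.

\begin{theorem}\label{thm:band}
Fix $\delta\in(0,1)$, and let $l$ be sufficiently large. Let $E=\F^K$ with $K\ge l$. Suppose that each chunk is supported on $\alpha\le l^{1-\delta}$ cyclically consecutive coordinates. For every resolving code and every power of two $n\ge l$, some schedule of capacity at least $n/2$ gives expected rank at the sink at most
\[
K/\log l+C_{\delta/2}\,n/\log\log l .
\]
\end{theorem}

\begin{IEEEproof}
Partition the coordinates into arcs of length between $\alpha\lceil\log l\rceil$ and twice this value. Let $P$ delete the first $\alpha$ coordinates of each arc. What remains is a set of disjoint blocks, each of size at most $l^{1-\delta/2}$.

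The map $P$ sends each chunk into a single block. Hence $P(V^\circ)\subseteq(PV)^\circ$, where the right side is taken with respect to the blocks. The projected vectors therefore form a resolving code with disjoint chunks. Apply Theorem~\ref{thm:disjoint}, and note that $P$ lowers the rank by at most $K/\log l$.
\end{IEEEproof}

We next allow the chunks to be arbitrary subspaces. This covers every overlap pattern. Taking $E$ to be the message space, it also covers relays that exploit the precode.

We use the set-pair inequality of Bollob\'as \cite{Bol}: if $|X_i|=t$, $|X'_i|=r$, and $X_i\cap X'_j=\emptyset$ exactly when $i=j$, then there are at most $\binom{t+r}{t}$ pairs.

It follows that a linear code of dimension $g\ge1$ has at most $g^t$ minimal supports of size $t$. Indeed, the codewords supported on a minimal support $X$ form a line. This line is cut out by the vanishing of some set $X'$ of $g-1$ coordinates outside $X$. Every other minimal support meets $X'$, so the number is at most $\binom{t+g-1}{t}\le g^t$.

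\begin{theorem}\label{thm:overlap}
There is an absolute constant $C$ such that the following holds for all sufficiently large $l$. Let $n\ge l$ be a power of two, and let $\beta\ge1$. Take any resolving code whose chunks have dimension at most $\alpha$ and satisfy $\sum_\omega\dim E_\omega\le\beta n$. Under some schedule of capacity at least $n/2$, the expected rank at the sink is at most
\[
Cn\Big(\frac1{\log\log l}+\frac{\log(2\alpha\beta)}{\log l}\Big).
\]
\end{theorem}

\begin{IEEEproof}
In this proof put
\[
d=\Big\lfloor\min\Big\{\log\log l,\ \frac{\log l}{4\log(2\alpha\beta)}\Big\}\Big\rfloor .
\]
The claim is trivial if $d=0$. Otherwise let $1/\kappa$ be the least power of two that is at least $8\alpha\beta d^2$, and put $m_i=(n/2)(\kappa/2)^i$ for $0\le i\le d$. For large $l$ we have $m_d\ge n/\sqrt l\ge M$.

We advance a checkpoint $b$ from $0$ until $b\ge n/2$. At each step apply Lemma~\ref{lem:free} to $B=S(b)$ and the samples at $n$. This gives $m$ and $m'=m/\kappa$. Put
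\[
g_\omega=\dim((B+Y_{m'})\cap E_\omega)-\dim(B\cap E_\omega).
\]

\emph{Case 1: $\Ex\sum_\omega g_\omega>\beta dm'$.} Perform the tap $(b,m',n)$ and advance to $b+m'$. The dimension grows by at most $m'$. The quantity $\sum_\omega\dim(S(b)\cap E_\omega)$ never decreases as $b$ advances, and is at most $\beta n$. Hence the steps of this kind have total length at most $n/d$.

\emph{Case 2: $\Ex\sum_\omega g_\omega\le\beta dm'$.} Perform the tap $(b,m,n)$. Call a set of at least two free packets a \emph{conflict} if, for some $\omega$, it is a minimal support of $C_\omega$, or a pair whose unit vectors both lie in $C_\omega$. Call a packet \emph{bad} if it belongs to a conflict all of whose members are kept.

We have $\dim C_\omega\le g_\omega\le\alpha$ and $\kappa\alpha\le1/2$. So the expected number of bad packets is at most
\begin{align*}
\Ex\sum_\omega\Big((\kappa g_\omega)^2+\sum_{t\ge2}t(\kappa g_\omega)^t\Big)
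&\le7\kappa^2\alpha\,\Ex\sum_\omega g_\omega\\
&\le7\kappa\alpha\beta dm\le m/d .
\end{align*}
For $v\in B+Y_m$, let $\phi(v)$ be $\pi(v)$ with the bad coordinates deleted. Together with Lemma~\ref{lem:free}, the last bound gives $\Ex\dim(\ker\phi/B)\le3m/d$.

Let $v\in(B+Y_m)\cap E_\omega$. Then $\pi(v)$ is a sum of codewords of $C_\omega$ with minimal supports, all consisting of kept packets. Those of weight at least two disappear when the bad coordinates are deleted. At most one unit vector of $C_\omega$ is kept and not bad. Thus $\phi$ sends $(B+Y_m)\cap E_\omega$ into one axis or to zero.

Lemma~\ref{lem:sweep} now applies to the window $(b,b+m)$. It yields $b'\ge b+m/2$ with
\[
\Ex\dim\frac{S(b')}{S(b)}\le\frac{4(b'-b)}p+\frac{3m}d\le\Big(\frac4p+\frac6d\Big)(b'-b).
\]
Advance to $b'$.

Every step advances by at least $m_d/2$. So at most $2\sqrt l\,(M+1)\le l-2$ taps are used. At the end $\Ex\dim S(b)\le(4/p+7/d)n$, and \eqref{eq:close} completes the proof.
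\end{IEEEproof}

\section{Comparison Results}
We first compare with CC and OCC as defined in \cite{HB11}. There, each transmission uses a uniformly random one of $q=\tau k/\alpha$ chunks, where $1\le\tau\le\alpha$.

Consider the schedule of capacity $n$ with one departure after each arrival. A given chunk reaches the sink only if, for some $j_1\le\dots\le j_l$, the $j_i$th packet of link $i$ belongs to it for every $i$. This has probability at most
\[
\binom{n+l-1}{l}q^{-l}\le\Big(\frac{e(n+l)}{lq}\Big)^l .
\]
If $n+l\le lq/6$, the expected rank at the sink is therefore at most $\tau k2^{-l}$. For $\alpha\le l$, these codes thus guarantee only a fraction $O(\alpha/l)$.

The next theorem collects our bounds. Part (ii) is a routine sharpening, over a large field, of the flow estimates of \cite{MHL,HB11}. It is included to show that the exponent $1$ in part (i) cannot be raised.

\begin{theorem}\label{thm:main}
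Fix $\delta\in(0,1)$, and let $l\to\infty$.

(i) Uniformly for $1\le\alpha\le l^{1-\delta}$,
\[
\rho^*(l,\alpha)=\Theta(1/\log\log l),
\]
where the upper constant depends on $\delta$. The upper bound also holds for resolving codes with contiguous overlaps and a constant-rate precode. It holds for arbitrary chunks of total dimension at most $\beta k$, provided that $\alpha\beta\le l^{1/\log\log l}$.

(ii) If $\alpha/(l\log l)\to\infty$, then $\rho^*(l,\alpha)\to1$.
\end{theorem}

\begin{IEEEproof}
(i) The lower bound follows from Theorem~\ref{thm:code} and the precode described after it.

Suppose that the fraction $\rho$ is guaranteed. For large $k$, choose a power of two $n\in[2k/\rho,4k/\rho)$. Theorem~\ref{thm:disjoint}, \ref{thm:band} or~\ref{thm:overlap} gives a schedule of capacity at least $k/\rho$ with expected rank $O(n/\log\log l)$. An MER of at most $1/2$ requires expected rank at least $k/2$. Hence $\rho=O(1/\log\log l)$.

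(ii) Fix $0<\lambda<1/2$. Use a maximum distance separable precode and a CC with $q=\lceil k/((1-\lambda)\alpha)\rceil$ chunks. Suppose that the capacity is at least $n=\lceil q\alpha/(1-\lambda)^2\rceil$, and consider only the packets on $n$ disjoint paths.

A cut assigns a time to each node, with $-\infty$ at the source and $+\infty$ at the sink. It consists of the packets sent after their sender's time and received by their receiver's time. Each cut contains at least $n$ packets.

For large $k$, divide the $2n$ events at each interior node into at most $3l/\lambda$ consecutive groups of at most $\lambda n/l$ events. Classify the cuts by the groups in which their times fall. There are at most $(3l/\lambda)^l$ classes, and the cuts in one class share at least $(1-\lambda)n$ packets.

By the Chernoff bound and the max-flow min-cut theorem, the packets of a given chunk contain $\alpha$ disjoint paths, except with probability $(3l/\lambda)^le^{-\lambda^2\alpha/2}$. When they do, some $\alpha\times\alpha$ minor at the sink is a nonzero polynomial of degree at most $\alpha l$ in the coding coefficients. It vanishes with probability at most $\alpha l/|\F|$.

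For large $l$ and a large field, each chunk thus fails with probability at most $\lambda/2$. By Markov's inequality, at least $(1-\lambda)q$ chunks are decoded with probability at least $1/2$, and these determine the message. Since $k/n\to(1-\lambda)^3$ and $\lambda$ is arbitrary, the claim follows.
\end{IEEEproof}

Below the threshold, then, the order of the throughput improves when relays may mix resolved packets across chunks. It does not improve further with larger chunks, or with the overlaps covered above.

These conclusions are asymptotic in $l$. We have not optimized the constants, and we claim no gain on short lines such as the four-link network of \cite{HB11}. It remains open whether a code that is not resolving can guarantee a constant fraction of the capacity with cost polylogarithmic in $l$ at every node.

\end{document}
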